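# Rigidity of the Long-Run Mean-Field Limit in Road Traffic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which congestion costs and taxes the mean-field equilibrium predicts the behavior of many drivers who observe one another and minimize long-run average cost. The network is any strongly connected aperiodic graph. A link costs a periodic travel cost plus a $C^1$ function, with bounded logarithmic derivatives, of the regularized distribution of the other drivers. We ask that, for all travel costs, any fully supported periodic mean-field equilibrium be unique and be the limit of all $N$-player equilibria. We prove that this holds if and only if the function is, up to a telescoping term, a strictly proper scoring rule of the turning ratios at the driver's own intersection. Convergence therefore forces the Bellman equation to decouple from the forward equation. Suppose that drivers may wait, every node has at least three outgoing links, and a link's price depends only on its own load and the node occupancies. Then the only admissible function is the log-population tax, with a rate that may depend on the node. For that tax in its original, unregularized form, on undirected networks with waiting, convergence holds exactly when the network is cop-win.

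## I. Introduction

A mean-field game (MFG) [3], [4] replaces a game among many similar players by a backward Bellman equation coupled to a forward equation for the population. Its solution, the mean-field equilibrium (MFE), typically gives one approximate equilibrium of the finite game. A traffic system operator who relies on the MFE needs the converse as well: every equilibrium that the drivers might play should produce nearly the same traffic.

Tanaka, Nekouei and Johansson [1] proposed to tax a driver by the logarithm of the fraction of vehicles at her intersection that take her link. They showed that the resulting MFE is given by a linearly solvable Markov decision process [5], with no forward computation. Their analysis is open-loop, and they name feedback equilibria and mechanism design as further problems. The journal version [2] also leaves open the convergence of finite-population equilibria.

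The logarithm was chosen in [1] for computational reasons. We show that, in the long-run closed-loop game, the decoupling found there is *necessary* for the mean-field prediction to be correct for all travel costs. Under a locality condition, so is the logarithm itself.

### A. The convergence problem: Background

On a fixed horizon with nondegenerate noise, closed-loop equilibria converge to the MFE under monotonicity and smoothness [6], and to weak MFEs much more generally [7]. On an infinite horizon, players can sustain other behavior by punishing deviations, as in the folk theorems [16], [17]. Counterexamples of this kind were given in [8] for a prisoner's dilemma. In [9] they were given for ergodic diffusion games whose coupling does not depend on the player's own state. Positive results for ergodic games restrict the players' information; see [10] for open-loop equilibria and a survey. We know of no characterization of the couplings for which all closed-loop equilibria converge.

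The closest characterizations concern efficiency. Milchtaich [11] showed that logarithmic costs are the only ones for which the equilibria of a static nonatomic congestion game are socially optimal whatever the fixed costs. Cardaliaguet and Rainer [12] characterized the globally efficient couplings of diffusion MFGs. Efficiency alone does not give decoupling. We also use classical facts about proper scoring rules: their representation by convex functions [13], their saddle-point property [15], and the uniqueness of the logarithm among local rules [14].

### B. Contribution of this paper

Our main result, Theorem 2, gives this characterization for routing games on strongly connected aperiodic graphs, with periodic travel costs and fully supported MFEs. The coupling may depend on the whole traffic distribution. It must be $C^1$ and satisfy the growth condition (1), but no monotonicity or potential structure is assumed.

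The sufficiency proof is short and covers all approximate Nash equilibria. The main work is necessity, which we prove using only exact, pure, subgame-perfect equilibria. A folk-theorem construction shows that convergence requires both efficiency and the absence of any way to punish a single driver. We turn these two requirements into differential identities along every traffic flow, and then integrate them.

Theorem 3 treats the finite-population tax exactly as defined in [1], on undirected networks with waiting. There the crowd can try to punish a driver by leaving her alone, and convergence is decided by the game of cops and robbers.

In all of our results the horizon tends to infinity before the population does. We make no claim about a fixed finite horizon.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph with $V\ge2$ nodes. Loops are allowed and represent waiting. Let $\mathcal V(i)$ be the set of successors of $i$, and put $d_i=|\mathcal V(i)|$ and $d=\max_i d_i$. We assume that $\mathcal G$ is strongly connected and aperiodic, so that $d\ge 2$. Fix $L$ such that any two nodes are joined by walks of every length at least $L$. The norm $\|\cdot\|$ is the $\ell^1$ norm, and $\mathbf 1_e$, $\mathbf 1_i$ are unit vectors.

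### A. Traffic flows

For $h\in\mathbb R^{\mathcal E}$ put $(Ah)^i=\sum_jh^{ij}$ and $(Bh)^j=\sum_ih^{ij}$. A sequence $(h_t)$ is *conservative* if $Bh_t=Ah_{t+1}$. Its mass $\sum_eh_t^e$ is then constant.

Let $\mathcal X$ be the set of strictly positive probability vectors on $\mathcal E$. A *flow* is a conservative sequence in $\mathcal X$. We write $x\in\mathcal X$ as $x=P\otimes Q$, meaning $x^{ij}=P^iQ^{ij}$. Here $P=Ax$ is the distribution over nodes, the row $Q^i$ contains the *turning ratios* at $i$, and $Bx=PQ$.

Periodic sequences may have any period, and $m$ denotes a common period of those under discussion. Let $\mathcal H_m$ be the space of $m$-periodic conservative sequences of mass zero. The $m$-periodic flows form an open convex subset of a translate of $\mathcal H_m$, in which rational points are dense. Since different constant policies have different stationary flows, $\mathcal H_m\ne\{0\}$.

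We use two elementary constructions.

- *Joining.* Let $a,b$ be positive probability vectors on $\mathcal V$. Spreading the mass $a^ib^j$ evenly over the walks of length $L$ from $i$ to $j$ gives a flow segment from $a$ to $b$. Hence every finite flow segment extends to a periodic flow.
- *Cutting off.* Let $a\in\mathbb R^{\mathcal V}$ have sum zero. Sending each signed mass $a^i$ to one fixed node leads from $a$ to $0$ in $L$ steps, with terms of norm at most $\|a\|$. Similarly one can go from $0$ to $a$. Hence a conservative sequence of mass zero can be replaced by zero after, or before, any given time, at the price of $L$ such terms.

### B. Costs and tax mechanisms

The travel costs form a periodic sequence $C_t\in\mathbb R^{\mathcal E}$. Congestion and taxes are described together by a *coupling* $F:(0,\infty)^{\mathcal E}\to\mathbb R^{\mathcal E}$. We assume throughout that $F$ is $C^1$, homogeneous of degree zero, and satisfies

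$$\Big|x^e\,\frac{\partial F^{f}}{\partial x^e}(x)\Big|\le\Lambda\qquad\text{for all }e,f,x. \tag{1}$$

This allows every $C^1$ function on the closed simplex. It also allows the log-population tax

$$F^{ij}(x)=\alpha\log\frac{Q^{ij}}{R^{ij}},\qquad \alpha>0,\ R^{ij}>0. \tag{2}$$

A periodic reference policy $R_t$ can be absorbed into $C_t$.

There are $N$ drivers with arbitrary initial positions. At each time $t\ge0$ they simultaneously choose outgoing links, and $K_t^e$ is the number who choose $e$. As usual, a driver's cost depends on the distribution of the others. To keep that distribution in the domain of $F$, we add a fixed vector $\kappa>0$ with $A\kappa=B\kappa$. If driver $n$ takes link $e$, she pays

$$c_{n,t}=C_t^e+F^e(K_t-\mathbf 1_e+\kappa). \tag{3}$$

By (1), $|c_{n,t}|=O(\log N)$. Our results hold for every choice of $\kappa$.

### C. Road traffic game

*1) Information pattern.* Each driver observes all past and present positions and may randomize privately.

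*2) Cost functionals.* Driver $n$ minimizes

$$J_n=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c_{n,t}.$$

*3) Solution concepts.* A profile is an *$\epsilon$-Nash equilibrium* if no driver can lower $J_n$ by more than $\epsilon$. We also use a much more demanding notion.

**Definition 1.** A *patient equilibrium* is a pure strategy profile that is subgame perfect for the costs $J_n$, and also for the discounted costs $\sum_t\beta^tc_{n,t}$ for all $\beta$ sufficiently close to one. The threshold for $\beta$ may depend on $N$.

**Definition 2.** A periodic flow $x$ is an *MFE* for $C$ if there are a number $\lambda$ and a periodic sequence $v_t\in\mathbb R^{\mathcal V}$ such that

$$C_t^{ij}+F^{ij}(x_t)=\lambda+v_t^i-v_{t+1}^j\qquad\text{for all }t\text{ and }(i,j)\in\mathcal E. \tag{4}$$

Thus "MFE" always means a fully supported periodic one, and (4) is the ergodic Bellman equation when every link is used. By linear algebra, (4) is equivalent to

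$$\sum_{t<m}\langle h_t,\,C_t+F(x_t)\rangle=0\qquad\text{for all }h\in\mathcal H_m. \tag{5}$$

Every periodic flow $x$ is an MFE for the costs $C_t=-F(x_t)$. The *social cost* of a periodic flow $y$ is

$$S(y)=\frac1m\sum_{t<m}\langle y_t,C_t+F(y_t)\rangle,$$

and an MFE has $S(x)=\lambda$. For a profile $\sigma$, the error of the mean-field prediction is

$$\Delta(\sigma,x)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\|K_t/N-x_t\|.$$

**Remark 1.** Let the other drivers follow the turning ratios of an MFE independently. By Hoeffding's inequality and the bound $|c_{n,t}|=O(\log N)$, a driver's average cost is $\lambda+o(1)$ whatever she does. So, as in [1], every MFE yields $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$. Our question is whether all equilibria behave like these.

## III. Proper Couplings

**Definition 3.** The coupling $F$ is *proper* if

$$F^{ij}(P\otimes Q)=\partial_jG^i(Q^i)+U^i(P)-U^j(PQ), \tag{6}$$

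where each $U^i$ is $C^1$, and each $G^i:(0,\infty)^{\mathcal V(i)}\to\mathbb R$ is $C^1$, homogeneous of degree one, and strictly convex on probability vectors.

The terms in $U$ telescope along every route. For probability vectors $q,q'$, Euler's identity shows that

$$D^i(q',q):=G^i(q')-\langle q',\nabla G^i(q)\rangle=\langle q',\nabla G^i(q')-\nabla G^i(q)\rangle$$

is the Bregman divergence of $G^i$. It is positive for $q'\neq q$, which says that $\nabla G^i$ is a strictly proper scoring rule [13].

For a proper coupling the Bellman equation decouples. Indeed, with $\tilde v_t^i=v_t^i-U^i(P_t)$, equation (4) gives

$$\lambda+\tilde v_t^i=\min_q\Big\{G^i(q)+\sum_jq^j\big(C_t^{ij}+\tilde v_{t+1}^j\big)\Big\}, \tag{7}$$

because the expression in braces equals $\lambda+\tilde v_t^i+D^i(q,Q_t^i)$. The unique minimizer is $Q_t^i$, and the population distribution does not appear in (7).

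The tax (2) is proper, with $U=0$ and $G^i(q)=\alpha\sum_jq^j\log(q^j/R^{ij})$ on probability vectors. In this case (7) becomes the linear recursion of [1]:

$$\phi_t^i=e^{\lambda/\alpha}\sum_jR^{ij}e^{-C_t^{ij}/\alpha}\phi_{t+1}^j,\qquad \phi=e^{-\tilde v/\alpha}.$$

By the Perron–Frobenius theorem it has a positive periodic solution for some $\lambda$. The summands, normalized, form a periodic policy whose periodic flow satisfies (4). So under (2) every $C$ has an MFE.

**Theorem 1.** *Let $F$ be proper and let $x$ be an MFE for $C$. Then $x$ is the only MFE for $C$, and $\Delta(\sigma_N,x)\to0$ for every sequence of $\epsilon_N$-Nash equilibria $\sigma_N$ with $\epsilon_N\to0$.*

*Proof.* Write $x_t=P_t\otimes Q_t$, and let $y_t=\hat P_t\otimes\hat Q_t$ be any flow. By (4) and (6),

$$C_t^{ij}+F^{ij}(y_t)=\lambda+\partial_jG^i(\hat Q_t^i)-\partial_jG^i(Q_t^i)+u_t^i-u_{t+1}^j, \tag{8}$$

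where $u_t^i=v_t^i+U^i(\hat P_t)-U^i(P_t)$. Every flow used below takes finitely many values, so $u$ is bounded. Put $\mathcal D_t(y)=\sum_i\hat P_t^iD^i(\hat Q_t^i,Q_t^i)$. Averaging (8) against $y_t$ gives

$$\langle y_t,C_t+F(y_t)\rangle=\lambda+\mathcal D_t(y)+\langle\hat P_t,u_t\rangle-\langle\hat P_{t+1},u_{t+1}\rangle. \tag{9}$$

We first show that $\mathcal D_t$ controls the distance to $x$. We have

$$\hat P_{t+1}-P_{t+1}=(\hat P_t-P_t)Q_t+\hat P_t(\hat Q_t-Q_t).$$

Any product of $L$ consecutive matrices $Q_t$ is positive, and hence strictly contracts vectors of sum zero. So there is a constant $c$, depending only on $x$, such that

$$\sum_{t<T}\|y_t-x_t\|\le c+c\sum_{t<T}\sum_i\hat P_t^i\|\hat Q_t^i-Q_t^i\|. \tag{10}$$

The convex function $D^i(\cdot,Q_t^i)$ vanishes at $Q_t^i$ and has a positive minimum on each small sphere around it. So for each $\delta>0$ there is $c_\delta$ with

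$$\sum_i\hat P_t^i\|\hat Q_t^i-Q_t^i\|\le\delta+c_\delta\mathcal D_t(y). \tag{11}$$

If $y$ is also an MFE, then (9) gives $S(y)\ge S(x)$, and by symmetry equality holds. Thus $\mathcal D_t(y)=0$ for all $t$, and (10) gives $y=x$.

Next fix a driver $n$, and apply (8) to the normalized counts of the other drivers plus $\kappa$. This is a flow, and its value at time $t$ does not depend on her move at time $t$. If she draws that move from $Q_t^i$, the two gradient terms have conditional mean $-D^i(Q_t^i,\hat Q_t^i)\le0$. She can therefore guarantee $J_n\le\lambda$. At an $\epsilon$-Nash equilibrium, $J_n\le\lambda+\epsilon$ for all $n$.

Finally, let $Y_t=K_t+\kappa$ and $y_t=Y_t/\|Y_t\|$. For $K_t^e\ge1$, condition (1) gives

$$K_t^e\,|F^e(Y_t-\mathbf 1_e)-F^e(Y_t)|\le\frac{\Lambda K_t^e}{K_t^e-1+\kappa^e}=O(1).$$

Hence $\sum_nc_{n,t}=\langle Y_t,C_t+F(Y_t)\rangle+O(\log N)$. Summing the bounds on $J_n$ and using (9), we obtain

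$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathcal D_t(y)\le\epsilon+O\Big(\frac{\log N}N\Big).$$

Since $\|y_t-K_t/N\|=O(1/N)$, the claim follows from (10) and (11). ∎

## IV. Rigidity of the Mean-Field Limit

We now prove the converse. Consider the following weak form of the conclusion of Theorem 1.

**(H)** *For every periodic $C$ and every MFE $x$ for $C$, the flow $x$ is the only MFE for $C$, and $\Delta(\sigma_N,x)\to0$ for every sequence of patient equilibria $\sigma_N$.*

### A. Threats

Put $\ell=\lceil\sqrt N\rceil$. Call $\eta$ a *threat level* if, from any time and any positions, the other drivers have a pure strategy that makes a given driver pay at least $\ell(\eta-o(1))$ over the next $\ell$ steps, whatever she does. Here $o(1)$ refers to $N\to\infty$.

The next lemma adapts the construction of Fudenberg and Maskin [16]. It applies to any stage cost that depends only on $t \bmod m$, the driver's link $e$ and $K_t$, and has two properties shared by (3):

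- it is $O(\log N)$;
- it equals $C_t^e+F^e(K_t/N)+o(1)$, uniformly for $K_t/N$ in compact subsets of $\mathcal X$.

**Lemma 1.** *Let $\eta$ be a threat level. Let $y$ be a rational periodic flow that is not an MFE and satisfies $S(y)<\eta$. Then for all large $N$ there is a patient equilibrium with $K_t=Ny_t+O(1)$ for all $t\ge L$.*

*Proof.* See the Appendix. ∎

Let $x$ be an $m$-periodic flow and $M$ a multiple of $m$. A *plan* assigns a flow segment $y_0(\gamma),\dots,y_{M-1}(\gamma)$ to each walk $\gamma=(\gamma_0,\dots,\gamma_M)$. We require that $y_t$ depend only on $\gamma_0,\dots,\gamma_t$, and that $Ay_0=By_{M-1}=Ax_0$. A plan describes how the crowd reacts to the route of one driver.

**Lemma 2.** *Assume (H), and let $x$ be an $m$-periodic flow.*

*(a) Every $m$-periodic flow $y$ satisfies $\sum_{t<m}\langle y_t,F(y_t)-F(x_t)\rangle\ge0$.*

*(b) There is no plan for which*

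$$\sum_{t<M}\big[F(y_t(\gamma))-F(x_t)\big]^{\gamma_t\gamma_{t+1}} \tag{12}$$

*is positive for every walk $\gamma$.*

*Proof.* Take $C_t=-F(x_t)$. Given a plan, let $M\eta$ be the minimum of (12) over $\gamma$. We claim that $\eta$ is a threat level.

Within $L+m$ steps, the other drivers reach the node counts $(N-1)Ax_0+O(1)$ at a time divisible by $m$. They then execute the plan repeatedly, splitting at each node in the prescribed ratios up to rounding. The error in their counts grows by at most $|\mathcal E|$ per step, so it remains $O(\ell)=o(N)$. Each complete execution costs the targeted driver at least $M\eta-o(1)$. The remaining steps, boundedly many, contribute $O(\log N)=o(\ell)$. This proves the claim.

The plan $y=x$ gives the threat level $0$. If (b) fails, there is a threat level $\eta>0=S(x)$. So if either assertion fails, the open set $\{y:S(y)<\eta\}$ is nonempty for some threat level $\eta$. It contains a rational flow $y\ne x$, which is not an MFE by uniqueness. Lemma 1 now contradicts (H). ∎

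### B. Linearization along a flow

A *variation* is a finitely supported conservative sequence indexed by $\mathbb Z$. Let $\mathcal W_s$ be the set of variations that vanish before time $s$. For a flow $x$ indexed by $\mathbb Z$, define

$$\Omega(z,g)=\sum_t\langle z_t,F'(x_t)g_t\rangle,$$

where $F'$ is the Jacobian. This is the first-order change in the cost borne by traffic $z$ when the population moves in the direction $g$.

**Lemma 3.** *Assume (H), and let $x$ be a flow on $\mathbb Z$. Then $\Omega(x,g)=0$ for every variation $g$, and $\Omega$ is symmetric and positive semidefinite on variations.*

*Proof.* On $m$-periodic flows consider $\Sigma(y)=\sum_{t<m}\langle y_t,F(y_t)\rangle$. By Lemma 2(a), for each periodic $x$ the linear function $y\mapsto\sum_{t<m}\langle y_t,F(x_t)\rangle$ lies below $\Sigma$ and touches it at $x$. Hence $\Sigma$ is convex, and its derivative at $x$ in a direction $h\in\mathcal H_m$ is $\sum_{t<m}\langle h_t,F(x_t)\rangle$. Comparison with the product rule gives

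$$\sum_{t<m}\langle x_t,F'(x_t)h_t\rangle=0\qquad(h\in\mathcal H_m). \tag{13}$$

The derivative of $\Sigma$ is $C^1$, so its Hessian

$$(h',h)\mapsto\sum_{t<m}\langle h'_t,F'(x_t)h_t\rangle \tag{14}$$

is symmetric and positive semidefinite on $\mathcal H_m$.

For a general flow, take a finite segment containing the supports of the variations in question, and extend it to a periodic flow. ∎

For a flow $x_t=P_t\otimes Q_t$, consider a driver who is at $i$ at time $s$ and then follows $Q_s,Q_{s+1},\dots$. Let $\mu_t^{s,i}$ be the law of her link at time $t\ge s$, and put $\mu_t^{s,i}=0$ for $t<s$. Lemma 3 says that a variation has no first-order effect on the population as a whole. The key step is that the same holds separately for the drivers at each node.

**Lemma 4.** *Assume (H), and let $x$ be a flow on $\mathbb Z$ with values in a compact subset of $\mathcal X$. Then $\Omega(\mu^{s,i},g)=0$ for all $s$, $i$ and $g\in\mathcal W_s$.*

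*Proof.* **Step 1.** We show that for each $(s,i)$ there is a conservative sequence of probability vectors $(z_t^{s,i})_{t\ge s}$ with

$$z_s^{s,i}=\mu_s^{s,i},\qquad \Omega(z^{s,i},g)=0\quad(g\in\mathcal W_s). \tag{15}$$

We set $z_t^{s,i}=0$ for $t<s$.

Call an $m$-periodic flow *regular* if the form (14) is nondegenerate. By (5) and uniqueness of the MFE, the derivative of $\Sigma$ is an injective $C^1$ map from the $m$-periodic flows to $\mathcal H_m^*$. If its Jacobian were singular on a nonempty open set, the image of that set would be open by invariance of domain and null by Sard's theorem. So regular flows are dense.

Consequently, every flow on $\mathbb Z$ is a pointwise limit of regular periodic flows. Each identity in (15) involves finitely many times, so (15) passes to such limits along a diagonal subsequence. We may therefore assume in this step that $x$ is periodic and regular.

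Let $M=km$. Consider the linear space of families $h_t(\gamma)$, $0\le t<M$, that are conservative for each $\gamma$, depend only on $\gamma_0,\dots,\gamma_t$, and satisfy $Ah_0=Bh_{M-1}=0$. For small $\delta>0$, the family $x+\delta h$ is a plan. By Lemma 2(b), the linear space of functions

$$\gamma\mapsto\sum_{t<M}\big[F'(x_t)h_t(\gamma)\big]^{\gamma_t\gamma_{t+1}}$$

contains no strictly positive function. By Gordan's theorem of the alternative, it is orthogonal to some probability law $w$ on walks. Choosing $h_t(\gamma)=1\{\gamma_s=i\}\,g_t$ gives

$$\mathbb E_w\Big[1\{\gamma_s=i\}\sum_t\big[F'(x_t)g_t\big]^{\gamma_t\gamma_{t+1}}\Big]=0 \tag{16}$$

whenever $0\le s<M$ and the variation $g$ is supported in $[s,M)$.

Extend the walks to $\mathbb Z$ by any fixed rule, and move the time origin to a uniformly random point of $\{0,m,\dots,(k-1)m\}$. For fixed $s$, $i$ and $g\in\mathcal W_s$, identity (16) holds for all but boundedly many of these $k$ shifts. A weak limit point as $k\to\infty$ is therefore a law on bi-infinite walks that is invariant under the shift by $m$ and satisfies (16) for all $s$, $i$ and $g\in\mathcal W_s$. We denote it again by $w$.

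Let $z_t$ be the law of $(\gamma_t,\gamma_{t+1})$ under $w$. Then $z-x\in\mathcal H_m$. Summing (16) over $i$ shows that $\Omega(z,g)=0$ for every variation $g$. Given $h\in\mathcal H_m$, cut it off outside $[0,km)$, use it as $g$, divide by $k$ and let $k\to\infty$. This yields

$$\sum_{t<m}\langle z_t,F'(x_t)h_t\rangle=0.$$

By (13) and regularity, $z=x$. The conditional laws of $(\gamma_t,\gamma_{t+1})$, $t\ge s$, given $\gamma_s=i$ now satisfy (15).

**Step 2.** Let $\xi$ be a bounded conservative sequence on $\mathbb Z$ that vanishes before time $s$ and satisfies $\Omega(\xi,g)=0$ for $g\in\mathcal W_s$. We show that $\Omega(\xi,g)=0$ for *every* variation $g$.

For $k\ge1$, let $\xi^k\in\mathcal W_s$ be a cutoff that equals $\xi$ before time $s+kL$ and vanishes from time $s+(k+1)L$ on. For $k'>k$ we have $\Omega(\xi^{k'},\xi^k)=\Omega(\xi,\xi^k)=0$. Also $\Omega(\xi^k,\xi^k)=\Omega(\xi^k-\xi,\xi^k)$. This sum has at most $L$ nonzero terms, so it is bounded uniformly in $k$.

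By symmetry of $\Omega$, the mean $\bar\xi$ of any $r$ distinct cutoffs satisfies $\Omega(\bar\xi,\bar\xi)=O(1/r)$. Given $g$, take these cutoffs beyond its support. Lemma 3 and the Cauchy–Schwarz inequality give

$$\Omega(\xi,g)^2=\Omega(\bar\xi,g)^2\le\Omega(\bar\xi,\bar\xi)\,\Omega(g,g)=O(1/r).$$

Let $r\to\infty$.

**Step 3.** Define $\xi_t=z_t^{s,i}-\sum_jQ_s^{ij}z_t^{s+1,j}$ for $t>s$, and $\xi_t=0$ for $t\le s$. By (15), $A\xi_{s+1}=0$, so $\xi$ is conservative. Also $\Omega(\xi,g)=0$ for $g\in\mathcal W_{s+1}$. Step 2 then gives, for every variation $g$,

$$\Omega(z^{s,i},g)=\langle\mu_s^{s,i},F'(x_s)g_s\rangle+\sum_jQ_s^{ij}\,\Omega(z^{s+1,j},g).$$

The numbers $\Omega(\mu^{s,i},g)$ obey the same backward recursion, and both families vanish when $s$ is beyond the support of $g$. They are therefore equal, and (15) completes the proof. ∎

### C. Main result

**Theorem 2.** *Let $\mathcal G$ be strongly connected and aperiodic, and let $F$ be a $C^1$ coupling satisfying (1). For the game with stage costs (3), the following are equivalent.*

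*(a) For every periodic $C$ and every MFE $x$ for $C$, the flow $x$ is the only MFE, and $\Delta(\sigma_N,x)\to0$ for every sequence of $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$.*

*(b) Property (H) holds.*

*(c) $F$ is proper.*

*When they hold, the equilibrium policy is given by the decoupled Bellman equation (7).*

*Proof.* Theorem 1 shows that (c) implies (a), and (a) clearly implies (b). Assume (b).

*Construction of $U$.* Fix a positive policy $\bar Q$ with stationary flow $\bar x=\bar P\otimes\bar Q$, and define

$$U^i(P)=\sum_{t\ge0}\big\langle(\mathbf 1_i\bar Q^t)\otimes\bar Q,\ F\big((P\bar Q^t)\otimes\bar Q\big)-F(\bar x)\big\rangle.$$

The matrices $\bar Q^t$ contract vectors of sum zero exponentially. So the series and its derivative converge locally uniformly, and $U^i$ is $C^1$. Put

$$\Phi^{ij}(P,Q)=F^{ij}(P\otimes Q)+U^j(PQ),\qquad\Gamma^i(P,Q)=\sum_jQ^{ij}\Phi^{ij}(P,Q).$$

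Separating the first term of the series gives

$$\Gamma^i(P,\bar Q)=U^i(P)+\sum_j\bar Q^{ij}F^{ij}(\bar x). \tag{17}$$

Given $(P,Q)$, let $x$ be the following flow. It equals $\bar x$ before time $-L$. It then joins $\bar P$ to $P$ by a segment that does not depend on $Q$. It equals $P\otimes Q$ at time $0$ and follows the policy $\bar Q$ afterwards. Its values lie in a compact subset of $\mathcal X$. By cutting off at late times, the identities $\Omega(x,g)=0$ and $\Omega(\mu^{0,i},g)=0$ extend to conservative $g$ that decay exponentially in the future and vanish in the distant past or before time $0$, respectively.

*Dependence on $Q$.* Let $\delta Q$ have row sums zero. Take $g_t=0$ for $t<0$, $g_0=P\otimes\delta Q$, and $g_t=(P\,\delta Q\,\bar Q^{t-1})\otimes\bar Q$ for $t\ge1$. By the definition of $U$, the identity $\Omega(\mu^{0,i},g)=0$ reads

$$\sum_jQ^{ij}\,\partial_Q\Phi^{ij}[\delta Q]=0.$$

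Therefore

$$\partial_Q\Gamma^i[\delta Q]=\sum_j\Phi^{ij}\,\delta Q^{ij}. \tag{18}$$

In particular, $\Gamma^i$ depends on $Q$ only through the row $Q^i$.

*Dependence on $P$.* Let $\delta P$ have sum zero. Let $g$ lead from $0$ to $\delta P$ during $[-L,0)$, in a way that does not depend on $Q$. Put $g_0=\delta P\otimes Q$ and $g_t=(\delta P\,Q\,\bar Q^{t-1})\otimes\bar Q$ for $t\ge1$. The identity $\Omega(x,g)=0$ reads

$$\sum_iP^i\,\partial_P\Gamma^i(P,Q^i)[\delta P]=-\sum_{t<0}\langle x_t,F'(x_t)g_t\rangle.$$

The right side does not depend on $Q$, and the rows of $Q$ vary independently. So no term on the left depends on $Q$. It follows that $\Gamma^i(P,Q^i)-\Gamma^i(P,\bar Q^i)$ does not depend on $P$. With (17), this gives

$$\Gamma^i(P,Q^i)=G^i(Q^i)+U^i(P)$$

for a $C^1$ function $G^i$, which we extend homogeneously of degree one.

By (18), the vectors $(\Phi^{ij}-U^i(P))_j$ and $\nabla G^i(Q^i)$ have the same inner product with every vector of sum zero. Both have inner product $G^i(Q^i)$ with $Q^i$. They are therefore equal, which is (6).

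*Strict convexity.* Let $x$ and $y$ be the stationary flows of two positive policies $Q\neq\hat Q$ that differ only in row $i$. By (6), Lemma 2(a) reduces to $D^i(\hat Q^i,Q^i)\ge0$. Suppose equality holds. Then the nonnegative homogeneous function $D^i(\cdot,Q^i)$ has an interior minimum at $\hat Q^i$, so $\nabla G^i(\hat Q^i)=\nabla G^i(Q^i)$. By (6), $y$ is then a second MFE for $C=-F(x)$, contrary to (H). Hence $D^i$ is positive off the diagonal, and $G^i$ is strictly convex on probability vectors. ∎

The telescoping term cannot be dropped in general: $\alpha\log\big(x^{ij}/(Bx)^j\big)$ is proper, with $U^i=\alpha\log P^i$. It does disappear for couplings of the form used in [18].

**Corollary 1.** *In the setting of Theorem 2, suppose that every node has a loop.*

*(a) If each $F^{ij}$ depends only on $(P,Q^i)$, then the conditions of Theorem 2 hold if and only if $F^{ij}=\partial_jG^i(Q^i)$, with $G^i$ as in Definition 3.*

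*(b) If each $F^{ij}$ depends only on $(P,x^{ij})$ and all $d_i\ge3$, then they hold if and only if*

$$F^{ij}=\alpha_i\log\frac{Q^{ij}}{R^{ij}}\qquad\text{for some }\alpha_i>0,\ R^{ij}>0.$$

*Proof.* The stated couplings are proper, so only necessity needs proof.

(a) Fix nodes $j$ and $k$. The node $j$ has at least two predecessors, so it has one, $i$, different from $k$. Varying $Q^k$ in (6) leaves $F^{ij}$, $\partial_jG^i(Q^i)$ and $U^i(P)$ unchanged, and hence also $U^j(PQ)$. Every positive probability vector has the form $PQ$. So the derivative of $U^j$ vanishes everywhere in the directions $\mathbf 1_l-\mathbf 1_k$ with $(k,l)\in\mathcal E$. These directions span the vectors of sum zero, so $U^j$ is constant. The constants can be absorbed into the $G^i$ as linear terms.

(b) Fix $i$. By (a), $\partial_jG^i(q)=f_j(q^j)$ with $f_j$ of class $C^1$. Since $D^i\geq 0$, the function $q'\mapsto\sum_jq^jf_j(q'^j)$ is maximized over probability vectors at $q'=q$. So $q^jf_j'(q^j)$ does not depend on $j$. As $d_i\ge3$, this gives $af_j'(a)=bf_l'(b)$ whenever $j\ne l$, $a,b>0$ and $a+b<1$. Hence $af_j'(a)$ equals a constant $\alpha_i$, which is positive by strict convexity. This is the classical argument of [14]. ∎

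**Remark 2.** On a graph with loops at all nodes, Corollary 1(a) excludes every coupling made of ordinary link costs $f^{ij}(x^{ij})$, whether or not these include tolls. It also excludes the sum of (2) and any nonconstant such coupling. If the $f^{ij}$ are strictly increasing, (5) shows that the MFE is unique. For some periodic travel costs, therefore, exact subgame-perfect equilibria stay away from the unique MFE as $N\to\infty$.

## V. The Original Log-Population Tax

In this section $\mathcal G$ is undirected and connected, with a loop at every node. Write $K_t^i=(AK_t)^i$. In [1], a driver on link $(i,j)$ pays

$$c_{n,t}=C_t^{ij}+\alpha\log\frac{K_t^{ij}}{K_t^i\,R^{ij}}. \tag{19}$$

Formula (3), with the coupling (2) and $\kappa\equiv1$, differs from (19) only in having $K_t^i+d_i-1$ in place of $K_t^i$. Both games have the same unique MFE. However, under (19) a driver who is alone at a node pays the highest possible tax on each of its links.

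A node $k$ is *dominated* if $\mathcal V(k)\subseteq\mathcal V(k')$ for some $k'\ne k$. A graph is *dismantlable* if successive deletions of dominated nodes reduce it to one node. Nowakowski and Winkler [19], and independently Quilliot [20], proved that a finite graph with loops is dismantlable if and only if it is *cop-win*. This means that when a robber and a cop move alternately along links with full information, the cop can force a meeting. She can then do so within a bounded number of rounds, from any initial positions.

**Theorem 3.** *Let $\mathcal G$ be undirected and connected with a loop at every node. Consider the game (19) with any periodic $C$, and let $x$ be its MFE.*

*(a) If $\mathcal G$ is cop-win, then $\Delta(\sigma_N,x)\to0$ for every sequence of $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$.*

*(b) If $\mathcal G$ is not cop-win, let $y\ne x$ be any rational $m$-periodic flow sufficiently close to $x$. Then for all large $N$ there is a patient equilibrium with $K_t=Ny_t+O(1)$ for all $t\geq L$.*

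*Proof.* Write $x_t=P_t\otimes Q_t$. By (4),

$$c_{n,t}=\lambda+v_t^i-v_{t+1}^j+\alpha r_{n,t},\qquad r_{n,t}=\log\frac{K_t^{ij}}{K_t^iQ_t^{ij}}.$$

(a) Let driver $n$ follow $Q_t$, and let the others play arbitrarily. Let $k_t$ be the number of drivers at her node $i$, and let $a^j-1$ be the number of other drivers who take $(i,j)$. Given the past and the others' current moves, the mean of $r_{n,t}$ is

$$\rho_t=\sum_jQ_t^{ij}\log\frac{a^j}{k_tQ_t^{ij}}.$$

Let $\theta=\min Q_t^{ij}>0$, the minimum being over all times and links. Since $\sum_ja^j\le k_t-1+d$, Jensen's inequality gives the first bound below. The second follows from $a^j\le k_t$ and $\min_ja^j\le k_{t+1}$:

$$\rho_t\le\min\Big\{\log d,\ \frac d{k_t}\Big\},\qquad\rho_t\le\log d+\theta\log\frac{k_{t+1}}{k_t}. \tag{20}$$

Let $\tau\ge1$ bound the cop's capture time. Starting at any time, take the largest group of other drivers at one node, and at each step keep the largest part of it that takes a common link. Regard this group as the robber. In each round, driver $n$ makes the cop's winning reply with conditional probability at least $\theta$. For $\tau$ rounds the group keeps at least $\zeta N$ members, where $\zeta=1/(2Vd^\tau)$.

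Call a time $t$ *crowded* if $k_t\ge\zeta N$. We have shown that, given any history up to $t$, the interval $[t,t+\tau]$ contains a crowded time with probability at least $\theta^\tau$.

Fix an integer $b\ge1$, and call $t$ *steep* if $k_{t+1}/k_t\le(\zeta\sqrt N)^{-1/b}$. For large $N$, (20) gives $\rho_t\le-b\log d$ at steep times. So at all times

$$\rho_t\le\frac d{\sqrt N}+\big(1\{k_t<\sqrt N\}-b\,1\{t\text{ is steep}\}\big)\log d.$$

If $k_t<\sqrt N$ and $[t-b,t]$ contains a crowded time, then $[t-b,t-1]$ contains a steep time. Each steep time accounts for at most $b$ such $t$. Summing over time, we obtain for large $N$

$$J_n\le\lambda+\alpha\Big(\frac d{\sqrt N}+(1-\theta^\tau)^{\lfloor b/\tau\rfloor}\log d\Big).$$

As $b$ is arbitrary, every driver can guarantee $\lambda+o(1)$. At an $\epsilon_N$-Nash equilibrium, therefore, $J_n\le\lambda+o(1)$ uniformly in $n$.

Write $K_t/N=\hat P_t\otimes\hat Q_t$, with $\hat Q_t^i=Q_t^i$ at empty nodes. By Pinsker's inequality,

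$$\frac1N\sum_nr_{n,t}=\sum_{i,j}\hat P_t^i\hat Q_t^{ij}\log\frac{\hat Q_t^{ij}}{Q_t^{ij}}\ge\frac12\sum_i\hat P_t^i\|\hat Q_t^i-Q_t^i\|^2.$$

The proof of (10) did not use positivity of $y$. So (10) and the Cauchy–Schwarz inequality give $\Delta(\sigma_N,x)\to0$.

(b) Delete dominated nodes until none remains. This leaves a connected induced subgraph $\mathcal G_0$ with at least two nodes. Sending each deleted node to a node that dominated it, and composing these maps, gives a map $\psi$ from $\mathcal G$ onto $\mathcal G_0$. It fixes $\mathcal G_0$ and sends links to links.

We construct a threat against a driver whose current node is $i$. Call another driver *safe* if she is at a node $k\ne\psi(i)$ of $\mathcal G_0$. Since $k$ is not dominated in $\mathcal G_0$, it has a successor in $\mathcal G_0$ outside $\mathcal V(\psi(i))$. By moving there she remains safe, whatever the target does. A safe driver never shares a node with the target.

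The other drivers first move into $\mathcal G_0$. From then on the safe ones stay safe. The unsafe ones are all at $\psi(i)$, and they split evenly between two of its successors in $\mathcal G_0$. At least one of the two halves becomes safe. After $O(\log N)$ steps, at most one driver has not become safe. Whenever this last driver shares a node with the target, she takes a link with the largest $Q_t^{ij}$. Otherwise she waits.

Let $\eta_0=-\log\max Q_t^{ij}$, which is positive because all $d_i\ge2$. If the target is alone, or takes the same link as the last driver, then $r_{n,t}\ge\eta_0$. Otherwise her link has $Q_t^{ij}\le1/2$, so $r_{n,t}=-\log(2Q_t^{ij})\ge0$, and she is alone at the next step.

The preparatory steps contribute $O(\log^2N)=o(\ell)$. Hence $\lambda+\alpha\eta_0/2$ is a threat level. Since $S(x)=\lambda$ and $x$ is the only MFE, Lemma 1 applies to every rational $y\ne x$ near $x$. ∎

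Trees and complete graphs are cop-win. In a triangle-free graph only leaves can be dominated, so a grid world that contains a cycle is not cop-win. On such grids, which are the kind of network simulated in [1], long-run convergence under (19) fails for every periodic travel cost. By Theorem 1, replacing $K_t^i$ by $K_t^i+d_i-1$ restores it without changing the MFE.

## VI. Conclusion and Future Work

For the long-run routing games of Section II, fully supported MFEs are unique and describe all closed-loop equilibria, for all periodic travel costs, exactly when the coupling is proper. The decoupling observed in [1] is thus a necessary condition for this form of the mean-field limit. Under the locality assumptions of Corollary 1(b), the log-population tax is the only coupling with the property.

The necessity proof uses deterministic transitions and the observation of individual drivers. It remains open whether the same classification holds with random transitions, or when drivers see only aggregate counts. We also do not know how fast the horizon must grow with $N$ for an improper coupling to fail.

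## Appendix

### A. Proof of Lemma 1

*Routes.* Choose a positive integer $\nu$ such that $\nu y$ is integral. Form the multigraph on $\mathbb Z_m\times\mathcal V$ with $\nu y_t^{ij}$ arcs from $(t,i)$ to $(t+1,j)$. It is balanced and strongly connected, so it has an Euler circuit, of length $\nu m$.

The $\nu$ translates of this circuit by multiples of $m$ are periodic routes that together use each link $e$ exactly $\nu y_t^e$ times at time $t$. Divide the drivers as evenly as possible among these *regular routes*. Then $K_t=Ny_t+O(1)$. At the prices $C_t+F(y_t)$, each regular route has average cost $S_0=S(y)$.

Since $y$ is not an MFE, (5) provides a small rational $h\in\mathcal H_m$ such that $y+h$ is a flow and

$$S_0<S_1:=\frac1m\sum_{t<m}\langle y_t+h_t,\,C_t+F(y_t)\rangle<\eta.$$

An Euler circuit for $y+h$ gives a periodic *penalty route* with average cost $S_1$ at the same prices. All routes are fixed functions of absolute time.

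*Strategies.* At the start, each driver reaches her regular route by a prescribed walk of length $L$ and then follows it. A driver who departs from the prescribed behavior becomes the *offender*, replacing any previous one. If several depart at once, the one with the smallest index is chosen. Play then restarts as follows.

1. For $\ell$ steps the others carry out the threat. The offender's moves in this phase never count as departures.
2. In the next $L$ steps, along prescribed walks, the others return to their regular routes and the offender goes to the penalty route.
3. Everyone follows these routes forever.

In phase 1 the offender minimizes her discounted cost. She has finitely many continuations, and their costs differ by polynomials in $\beta$. By backward induction she has a pure rule that is optimal for all $\beta$ near one. The resulting profile has finitely many states.

*Incentives.* By the one-shot deviation principle, it suffices to check a single deviation in each state for $\beta$ near one. The offender's moves in phase 1 are optimal by construction, so two cases remain.

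A driver who is not the offender has long-run average cost $S_0+o(1)$ if she conforms, and $S_1+o(1)$ if she deviates. Both cost sequences are eventually periodic. For large $N$ the deviation is therefore unprofitable for all $\beta$ near one.

Suppose the offender deviates in phase 2 or 3. The plays with and without the deviation coincide after $1+\ell+L$ steps. Over those steps, conforming costs at most $\ell(S_1+o(1))$ and deviating costs at least $\ell(\eta-o(1))$, because the transitional steps contribute only $O(\log N)$. Again the deviation is unprofitable for large $N$ and all $\beta$ near one.

Since there are finitely many states, one threshold for $\beta$ serves them all. The profile is thus subgame perfect for all discount factors above it.

Finally, for a bounded sequence the upper limit of the Cesàro means is at least the upper limit of the Abel means. For the eventually periodic conforming sequence, the two means have the same limit. Letting $\beta\to1$ shows that no deviation lowers $J_n$ after any history. ∎

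## References

[1] T. Tanaka, E. Nekouei, and K. H. Johansson, "Linearly solvable mean-field road traffic games," in *Proc. 56th Allerton Conf.*, 2018. arXiv:1808.05305.

[2] T. Tanaka, E. Nekouei, A. R. Pedram, and K. H. Johansson, "Linearly solvable mean-field traffic routing games," *IEEE Trans. Automat. Control*, vol. 66, 2021. arXiv:1903.01449.

[3] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japan. J. Math.*, vol. 2, 2007.

[4] M. Huang, R. P. Malhamé, and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, vol. 6, 2006.

[5] E. Todorov, "Linearly-solvable Markov decision problems," in *Adv. Neural Inf. Process. Syst. 19*, 2007.

[6] P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton Univ. Press, 2019.

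[7] D. Lacker, "On the convergence of closed-loop Nash equilibria to the mean field game limit," *Ann. Appl. Probab.*, vol. 30, 2020.

[8] J. Doncel, N. Gast, and B. Gaujal, "Discrete mean field games: Existence of equilibria and convergence," *J. Dyn. Games*, vol. 6, 2019. arXiv:1909.01209.

[9] P. Cardaliaguet and C. Rainer, "An example of multiple mean field limits in ergodic differential games," arXiv:1907.09785, 2019.

[10] L. Tangpi and K. Zhang, "The convergence problem for ergodic mean field games," arXiv:2612.23040, 2026.

[11] I. Milchtaich, "Social optimality and cooperation in nonatomic congestion games," *J. Econ. Theory*, vol. 114, 2004.

[12] P. Cardaliaguet and C. Rainer, "On the (in)efficiency of MFG equilibria," *SIAM J. Control Optim.*, vol. 57, 2019. arXiv:1802.06637.

[13] T. Gneiting and A. E. Raftery, "Strictly proper scoring rules, prediction, and estimation," *J. Amer. Statist. Assoc.*, vol. 102, 2007.

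[14] E. H. Shuford, A. Albert, and H. E. Massengill, "Admissible probability measurement procedures," *Psychometrika*, vol. 31, 1966.

[15] P. D. Grünwald and A. P. Dawid, "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Ann. Statist.*, vol. 32, 2004.

[16] D. Fudenberg and E. Maskin, "The folk theorem in repeated games with discounting or with incomplete information," *Econometrica*, vol. 54, 1986.

[17] P. K. Dutta, "A folk theorem for stochastic games," *J. Econ. Theory*, vol. 66, 1995.

[18] D. A. Gomes, J. Mohr, and R. R. Souza, "Discrete time, finite state space mean field games," *J. Math. Pures Appl.*, vol. 93, 2010.

[19] R. Nowakowski and P. Winkler, "Vertex-to-vertex pursuit in a graph," *Discrete Math.*, vol. 43, 1983.

[20] A. Quilliot, *Jeux et points fixes sur les graphes*, Thèse de 3ème cycle, Université de Paris VI, 1978.
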